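# Causal Inference in Vector Autoregressive Processes with Arbitrarily Many Hidden Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granger defined causation relative to all information in the universe, but identifiability results for partially observed vector autoregressive (VAR) processes need a hidden part of finite, usually small, dimension. We remove this requirement in two ways.

First, under independent, non-Gaussian, light-tailed noise, one observed series determines the entire, possibly infinite, network of its ancestors. The network must be generic, with self-loops and finite out-degrees. For bounded degrees, any fixed hidden neighborhood of the observed series can be learned from a sample whose length does not depend on the size of the network.

Second, we replace the assumptions on the network by a separation condition and study the minimax error for the observed causal effects over all hidden dimensions. It has order $L^{-1/2}$ in the sample length $L$ for tails lighter than Poisson. Between Poisson and exponential tails it tends to zero, but more slowly than every power of $L$. For exponential tails it does not tend to zero.

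## 1 Introduction

Whether one measured quantity drives another is a basic question about time series, and the main obstacle to answering it is what has not been measured. Geiger et al. (2015) let an observed process $X$ and a hidden process $Z$ obey

$$\begin{pmatrix}X_t\\ Z_t\end{pmatrix}=A\begin{pmatrix}X_{t-1}\\ Z_{t-1}\end{pmatrix}+N_t,\qquad A=\begin{pmatrix}B&C\\ D&E\end{pmatrix}.\tag{1}$$

They prove that the matrix $B$ of direct effects is generically identifiable from the law $P_X$ if the noise terms are independent and non-Gaussian and $Z$ has no more components than $X$. They also note how strong the last condition is: for $B$ to be causal in the sense of Granger (1969), $Z$ must cover the whole relevant remainder of the universe.

A larger bound on the dimension of $Z$ would not remove this difficulty. Such a bound cannot be verified, and identifiability in every finite dimension allows the required sample size to grow without limit. We therefore ask what can be inferred with no bound at all.

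Our first contribution concerns the whole matrix $A$. Theorem 1 identifies a countable network from as little as one of its components. Theorem 2 deduces that the hidden structure near the observed components can be learned with a sample size independent of the size of the network.

Our second contribution concerns $B$ and needs neither sparsity nor genericity. Theorem 3 shows that the tails of the observed series decide how well $B$ can be estimated:

| Tails of $X_t$ | Minimax error over all hidden dimensions |
|---|---|
| lighter than Poisson | of order $L^{-1/2}$ |
| Poisson or heavier, but lighter than exponential | tends to zero, more slowly than every power of $L$ |
| exponential or heavier | bounded away from zero |

Geiger et al. filter $X$ until finitely many noise terms remain, which in general is impossible for infinite $Z$. We use the complex zeros of the moment generating function instead. Only boundedly many noise terms can contribute a zero to a given disc, whatever the dimension of $Z$.

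Sections 2 to 4 cover earlier work, notation and the model. Section 5 introduces the main tool, Section 6 states the theorems, and Section 7 gives the estimators. All proofs are in the appendices.

## 2 Related Work

**VAR processes with hidden components:** The closest work is Geiger et al. (2015). Jalali and Sanghavi (2012) separate sparse observed effects from a few pervasive hidden ones. Salehkaleybar et al. (2018) recover supports when the hidden network is acyclic. Hochsprung et al. (2025) identify effects from covariances, given the graph and no influence of $X$ on $Z$. All assume finitely many hidden components.

**Identification from non-Gaussian noise:** The uniqueness theorem of Kagan et al. (1973, Theorem 10.3.1), brought to hidden confounding by Hoyer et al. (2008), concerns finitely many sources. Gutch and Theis (2012) treat infinitely many sources in infinite-dimensional observations, and Ibragimov (2014) treats independent infinite linear forms. Gassiat et al. (2022) use the growth of entire transforms for identification in deconvolution. Robins et al. (2003) explain why uniform consistency matters in causal inference.

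**Borrowed techniques:** Computing power sums of zeros by contour integration goes back to Delves and Lyness (1967). We also use the shift realization of a linear system (Fuhrmann, 1981), specialization to a spanning forest as in structural controllability (Lin, 1974), and local limits of graphs (Benjamini and Schramm, 2001). One lower bound uses moment matching, as in Wu and Yang (2020).

## 3 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_k$ for unit vectors and $\chi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. Constants count as Gaussian. A law is *$\delta$-non-Gaussian* if its Lévy distance from every Gaussian law is at least $\delta$.

A *tail function* is a nondecreasing map $\omega:[0,\infty)\to[0,\infty)$. It is *superexponential* if $\omega(x)/x\to\infty$, and *sub-Poisson* if $\omega(x)/(x\log x)\to\infty$.

We use the following classical result; see also Eremenko and Fryntov (2021).

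**Ostrovskii's theorem (1962).** *Let $M(z)=\mathbb Ee^{z\xi}$ be entire and zero-free, with $\log^+\log^+\max_{|z|=r}|M(z)|=o(r)$. Then $\xi$ is Gaussian.*

## 4 Statistical and Causal Model Assumptions

### 4.1 Statistical Model

A *model* has $K\le\infty$ components, of which the first $n$ are observed. The noise terms $N_t^k$ are jointly independent, identically distributed in $t$, centered, and of variance at most one. The matrix $A$ acts on $\ell^2$ and is stable: for some $\Lambda\ge1$ and $0<\rho<1$,

$$\|A^s\|\le\Lambda\rho^s\qquad(s\ge0).\tag{2}$$

The *response* $h_k(s)\in\mathbb R^n$ consists of the first $n$ entries of $A^se_k$, and is zero for $s<0$. The observed process is the $L^2$-convergent sum

$$X_t=\sum_k\sum_{s\ge0}h_k(s)N^k_{t-s}.\tag{3}$$

For observed $j$ we have $h_j(0)=e_j$ and $h_j(1)=Be_j$. For hidden $k$ we have $h_k(0)=0$. The model *has tail function $\omega$* if

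$$\mathbb E\,e^{\omega(|X_0|)}\le\Lambda .\tag{4}$$

Then $\mathbb Ee^{R|X_0|}\le\mathcal E(R):=\Lambda\exp\sup_x(Rx-\omega(x))$. This bound is finite for superexponential $\omega$, and satisfies $\log^+\log^+\mathcal E(R)=o(R)$ for sub-Poisson $\omega$.

### 4.2 Causal Assumptions

We read (1) as a system of structural equations. The *graph* of the model has an edge $k\to i$, of weight $A_{ik}$, whenever $A_{ik}\ne0$. Cycles and feedback from $X$ to $Z$ are allowed.

### 4.3 How Identification Can Go Wrong

Let $\|B\|,\|B'\|\le\rho$, and let $Q$ be a bounded map onto $\mathbb R^n$ with right inverse $Q^+$. Take the noise vector $(\xi,\eta,\tilde\eta)$ and

$$A=\begin{pmatrix}B&Q&Q\\0&0&-Q^+BQ\\0&0&Q^+B'Q\end{pmatrix}.\tag{5}$$

By induction, for $s\ge1$ the block columns of $A^s$ are $(B^s,0,0)$, $(B^{s-1}Q,0,0)$ and $(B'^{s-1}Q,\,-Q^+BB'^{s-1}Q,\,Q^+B'^sQ)$. So the model is stable and

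$$X_t=\sum_{s\ge0}B^s(\xi_{t-s}+Q\eta_{t-s-1})+\sum_{s\ge0}B'^sQ\tilde\eta_{t-s-1}.\tag{6}$$

Exchanging $B$ and $B'$ therefore preserves $P_X$ whenever

$$\xi+Q\eta\overset{d}{=}Q\tilde\eta.\tag{7}$$

For $Q=I$ this is easy to arrange, even with bounded noise. Hence some assumption beyond non-Gaussianity is needed. Section 6 offers two.

## 5 The Zero Measure: Definition and Properties

In this section $\omega$ is superexponential. List the noise terms as $\xi_l$ and put $M_l(z)=\mathbb Ee^{z\xi_l}$. Let $Y'$ be a finite vector of multiples of entries of $X$. By (3),

$$Y=(X_0^j,Y')=\sum_l(a_l,y_l)\,\xi_l$$

with real coefficients. Put $M(z,u)=\mathbb E\exp(zX_0^j+u\cdot Y')$.

Let $r$ be a radius such that $M(\cdot,0)$ has no zero on $|z|=r$. Let $\mu_l$ count the zeros of $M_l(a_lz)$ in $|z|<r$, with multiplicity. The *zero measure* is

$$\nu_r=\sum_{l:\,\mu_l>0}\mu_l\,\delta_{y_l/a_l}.$$

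It is defined through the hidden model, but can be computed from $P_X$.

**Lemma 1.** *The measure $\nu_r$ has finite support. Its mass is the number of zeros of $M(\cdot,0)$ in $|z|<r$. For each multi-index $\alpha$ of order $q\ge1$,*

$$\int y^\alpha\,d\nu_r=\frac{(-1)^{q-1}}{2\pi\mathrm i\,(q-1)!}\oint_{|z|=r}z^{q-1}\,\partial_u^\alpha\log M(z,0)\,dz.\tag{8}$$

**Lemma 2.** *If $\omega$ is sub-Poisson and all noise terms are non-Gaussian, then $P_X$ determines the set of nonzero responses $h_k$, each up to a scalar factor and a time shift.*

Two more lemmas control estimation. Let $\hat M$ be the empirical version of $M$, averaged over the time shifts of $Y$ contained in $X_1,\dots,X_L$.

**Lemma 3.** *On each bounded polydisc, $\mathbb E\sup|\hat M-M|^2=O(1/L)$. The constant depends only on the polydisc, the choice of $Y$, and $n,\rho,\Lambda,\omega$.*

**Lemma 4.** *Let $g$ be holomorphic on the unit disc, with $|g|\le1$ and $g(0)\ne0$. For an absolute constant $c_0$,*

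$$\int_0^\infty\Big(\max_{|w|=\tanh y}\log\frac1{|g(w)|}\Big)^2e^{-5y}\,dy\le c_0\Big(\log\frac1{|g(0)|}\Big)^2 .$$

## 6 Theorems on Identifiability and Uniform Estimability

### 6.1 Assuming a Generic Network with Self-Loops

**Assumptions.**

- **A1:** Every noise term is non-Gaussian.
- **A2:** Every node has a self-loop, finitely many children, and a directed path to an observed node.
- **G:** The nonzero entries of $A$ are algebraically independent over $\mathbb Q$.

**Theorem 1.** *Let $n\ge1$. Among finite or infinite models that satisfy A1, A2 and G and have a sub-Poisson tail function, $P_X$ determines $A$ up to relabeling and rescaling of the hidden components.*

*That is: if two such models have the same $P_X$, there are a bijection $\pi$ between their nodes and numbers $c_k\neq0$ with $A'_{\pi i,\pi k}=c_i^{-1}A_{ik}c_k$. For observed $k$ we have $\pi k=k$ and $c_k=1$.*

The proof is in Appendix B.1. Lemma 2 gives the responses, but not the delay between a shock and its first visible effect. We show that the true delays are the largest ones for which the responses span a space invariant under the backward shift. The matrix of the shift on that space is $A$.

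Let $d_k$ be the length of a shortest path from $k$ to an observed node. The *$r$-ball* is the subgraph induced on $\{k:d_k\le r\}$, with normalized weights $A_{ik}|h_i(d_i)|/|h_k(d_k)|$. This fixes the hidden scales up to sign and leaves $B$ unchanged.

**Theorem 2.** *Fix $n,r,\Delta,\rho,\Lambda$, a number $\varepsilon>0$, and an atomless law $\lambda$ on $[-\rho/\Delta,\rho/\Delta]$. There are an estimator and a number $L_0$ with the following property.*

*Take any graph, of any size, that satisfies A2 and has in- and out-degrees at most $\Delta$. Draw its weights independently from $\lambda$. Take any $1/\Lambda$-non-Gaussian noise terms with $\mathbb E\exp((N^k_t)^2/\Lambda)\le2$. Then from $L\ge L_0$ observations, with probability at least $1-\varepsilon$ over weights and sample, the estimator returns the graph of the $r$-ball exactly and its weights within $\varepsilon$, up to labels and signs of hidden components.*

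The proof is in Appendix B.2. It needs Theorem 1 for infinite networks even if only finite ones are of interest, because infinite networks occur as their limits.

### 6.2 Assuming Separated Hidden Shocks

We now let $n\geq2$ and drop A1, A2 and G.

**Assumptions.**

- **A3:** The noise terms of the observed components are $1/\Lambda$-non-Gaussian.
- **A4:** For every hidden $k$, observed $j$ and lag $s$,

$$|h_k^j(s)|^2\le\Lambda^2\Big(\sum_{i\ne j}|h_k^i(s)|^2+\sum_{t\ge1}\rho^{2t}|h_k(s-t)|^2\Big).\tag{9}$$

A4 says that a hidden shock cannot move one observed series without leaving a comparable trace in another series or at an earlier time. For observed $k$, inequality (9) holds automatically unless $(k,s)=(j,0)$: use (2) and the term $t=s$.

Let $F$ be the class of all models, with any $K\le\infty$, that satisfy (2), (4), A3 and A4 for given $n,\rho,\Lambda,\omega$. Put

$$\mathcal R_L=\inf_{\hat B}\ \sup_F\ \mathbb E\,\|\hat B(X_1,\dots,X_L)-B\|.$$

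**Theorem 3.** *The following upper bounds hold for every $\Lambda$, and the lower bounds for every sufficiently large $\Lambda$.*

*(a) If $\omega$ is sub-Poisson, then $\mathcal R_L\asymp L^{-1/2}$.*

*(b) If $\omega$ is superexponential, then $P_X$ determines $B$ within $F$, and $\mathcal R_L\to0$.*

*(c) If $\omega(x)=O(x\log x)$, then $\mathcal R_L\ge L^{-O(1/\log\log L)}$.*

*(d) If $\omega(x)=O(x)$, then $\liminf\mathcal R_L\ge\rho/2$. Moreover, any two matrices $B,B'$ of norm at most $\rho$ belong to two models in $F$ with the same $P_X$.*

*The lower bounds on $\mathcal R_L$ already hold for finite models that satisfy A1 and $D=0$. In (d), $O(\log L)$ hidden components suffice.*

The proof is in Appendices C and D. Part (a) uses the zero measure. In part (b) there may be no zeros. There we show that two different values of $B$ would force the logarithm of a characteristic function to be entire of minimal exponential type, which Ostrovskii's theorem excludes. For part (d) we solve (7) with a $Q$ that respects A4.

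### 6.3 Discussion of the Assumptions

Assumption G holds almost surely when the weights are drawn independently from atomless laws. The path condition in A2 only removes nodes that have no effect on $X$. As in Geiger et al. (2015), uniqueness is asserted within the class defined by the assumptions.

A finite stable model satisfies A4 for large $\Lambda$ exactly when the first nonzero response of every hidden component has at least two nonzero entries. Section 4.3 shows that A4 cannot simply be omitted. In part (a) it is used only when $|h_k^j(s)|$ is at least the constant $a_*$ of Appendix C.1, so it places no restriction on weak hidden components.

## 7 Estimation Algorithms

### 7.1 Algorithm Based on Minimum Distance

Let $\varphi_q$ be the characteristic function of $(X_1,\dots,X_q)$, and put

$$\operatorname{dist}(P,P')=\sum_{q\ge1}2^{-q}\sup_{|u|\le q}|\varphi_q(u)-\varphi_q'(u)|.$$

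This metrizes convergence of finite-dimensional distributions. Let $\hat P$ stand for the empirical characteristic functions, set to $1$ for $q>L$.

**Algorithm 1.** Fix a sequence of models whose laws are dense in the class under consideration. Return the first whose distance from $\hat P$ is within $1/L$ of the infimum.

The law of the output is within $2\operatorname{dist}(\hat P,P_X)+1/L$ of $P_X$. By Lemma 3, this tends to zero in mean, uniformly over any class with common $\rho,\Lambda$ and superexponential $\omega$. Algorithm 1 is the estimator for Theorems 2 and 3(b).

### 7.2 Algorithm Based on Contour Integrals

The estimator for Theorem 3(a) fits no model for $Z$. It uses constants $R,J,s_0$, specified in Appendix C.1, that depend only on $n,\rho,\Lambda,\omega$. To estimate $B_{ij}$, take

$$Y'=(U,X_1^i),\qquad U=\big((X_0^{i'})_{i'\ne j},\ \rho X_{-1},\dots,\rho^{s_0}X_{-s_0}\big).$$

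Write the points of the zero measure accordingly as $(v,w)$. Define

$$p_q=\int|v|^{2q}\,d\nu_r,\qquad p_q'=\int|v|^{2q}w\,d\nu_r,$$

and define $S_q$ by $S_0=1$ and $qS_q=\sum_{t=1}^q(-1)^{t-1}S_{q-t}\,p_t$.

**Algorithm 2.**

1. Choose $r\in[R,2R]$ to maximize $\min_{|z|=r}|\hat M(z,0)|$.
2. Compute $p_q,p_q',S_q$ for $q\le J$ by Lemma 1, with $\hat M$ in place of $M$.
3. Let $m$ be the largest $q\le J$ with $|S_q|\ge\Lambda^{-2J}/2$.
4. Return the following ratio, truncated to $[-\Lambda,\Lambda]$, or zero if it is undefined:

$$\frac{\sum_{q=0}^m(-1)^qS_q\,p'_{m-q}}{\sum_{q=0}^m(-1)^qS_q\,p_{m-q}}.\tag{10}$$

If the disc contains a single zero $\zeta$ and $m=0$, the ratio is

$$\frac{\sum_tX^i_{t+1}e^{\zeta X_t^j}}{\sum_tX_t^je^{\zeta X_t^j}}.$$

This is an instrumental variable estimator with the complex instrument $e^{\zeta X_t^j}$.

## 8 Conclusions

For light-tailed non-Gaussian series, causal inference in the model (1) needs no bound on the number of hidden components. For exponential tails, logarithmically many hidden components can already defeat every estimator.

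Our number $L_0$ comes from compactness and is not explicit. We have not determined the exact rate between Poisson and exponential tails, nor the weakest tail condition for Theorem 1.

## Appendix A: Proofs for Section 5

Every sub-sum $S$ of the expansion (3) of $X_0^j$ is a conditional expectation of $X_0^j$. Jensen's inequality, the bound $|e^x-1|\le|x|e^{|x|}$ and Cauchy–Schwarz give

$$\mathbb Ee^{R|S|}\le\mathcal E(R),\qquad|\mathbb Ee^{zS}-1|\le|z|\,(\mathbb ES^2)^{1/2}\,\mathcal E(2|z|)^{1/2}.\tag{11}$$

In particular, $M_l$ is entire for each noise term that enters $X$.

**Proof of Lemma 1.** By (11), we can split off finitely many terms of $Y$ so that the moment generating function of the remainder has no zero for $|z|\le r$, $u=0$. Its logarithmic derivatives are holomorphic on that disc and contribute nothing to (8). All its terms have $\mu_l=0$. This also proves the claims on support and mass.

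A split-off term with $a_l=0$ contributes nothing. For $a_l\ne0$,

$$\partial_u^\alpha\log M_l(a_lz+y_l\cdot u)\big|_{u=0}=(y_l/a_l)^\alpha\,\frac{d^q}{dz^q}\log M_l(a_lz).$$

Integrate by parts $q-1$ times and apply the argument principle. ∎

**Proof of Lemma 2.** Fix $j$ and an admissible $r$. The numbers $\mu_l$ do not depend on $Y'$. Letting $Y'$ range over all finite windows of $X$, Lemma 1 determines a finitely supported measure on $(\mathbb R^n)^{\mathbb Z}$. Its atoms are the sequences $h_k(s+\cdot)/h_k^j(s)$ for which the term $N^k_{-s}$ has $\mu_l>0$.

Whenever $h_k^j(s)\ne0$, the function $M_l(a_lz)$ has a zero, by (11) and Ostrovskii's theorem. So every nonzero response appears for some $j$ and $r$. ∎

**Proof of Lemma 3.** Let $Y_t$ be the shift of $Y$ by $t\geq0$. Form $Y_t^*$ by replacing all noise terms up to the last time occurring in $Y_0$ by independent copies. Then $Y_t^*$ has the law of $Y_t$ and is independent of $Y_0$. By (2), $\mathbb E|Y_t-Y_t^*|^2=O(\rho^{2t})$.

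We have $|e^{\zeta\cdot y}-e^{\zeta\cdot y'}|\le|\zeta||y-y'|e^{|\zeta|(|y|+|y'|)}$. By Hölder's inequality, the covariance of $e^{\zeta\cdot Y_0}$ and $e^{\zeta\cdot Y_t}$ is therefore $O(\rho^t)$, uniformly for bounded $\zeta$. Thus $\mathbb E|\hat M(\zeta)-M(\zeta)|^2=O(1/L)$. Cauchy's formula on a larger polydisc bounds the supremum. ∎

**Proof of Lemma 4.** By Carathéodory's theorem (Garnett, 1981, Theorem I.2.1), $g$ is a locally uniform limit of finite Blaschke products. By Fatou's lemma and Minkowski's inequality, it suffices to treat one Blaschke factor.

Let its zero have modulus $\tanh a$. The maximum in the statement equals $\log\coth|y-a|$, and $\log(1/|g(0)|)=\log\coth a\ge2e^{-2a}$. The integral is at most

$$e^{-4a}\int_0^\infty H(y-a)e^{-y}\,dy,\qquad H(x)=(\log\coth|x|)^2e^{4|x|}.$$

Since $H$ is integrable on $[-1,1]$ and bounded elsewhere, the last integral is bounded uniformly in $a$. ∎

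## Appendix B: Proofs for Section 6.1

### B.1 Proof of Theorem 1

Identify $h_k$ with the power series $\sum_sh_k(s)z^s$. Let $Tf=(f-f(0))/z$ be the backward shift. Then

$$Th_k=\sum_iA_{ik}h_i,\tag{12}$$

and the sum is finite by A2. Spans and linear independence refer to finite combinations. Given integers $m_k\ge-d_k$, put $f_k=z^{m_k}h_k$.

**Specialization.** Each coefficient of $h_k$ is an integer polynomial in the weights. A finite list of series $f_k$ and $Tf_k$ is dependent exactly when all maximal minors of its coefficient matrix vanish. By G, these minors then vanish as polynomials. So the list stays dependent under every other choice of weights on the graph, zeros allowed.

We use the following choice, marked by a star. Give the self-loops distinct nonzero weights $\alpha_k$. For each hidden $k$, give weight one to a single edge leading to a node at distance $d_k-1$. Set all other weights to zero.

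Let $\mathcal P_k$ be the set of $d_k+1$ nodes on the resulting path from $k$ to an observed node $o(k)$. Then

$$f_k^*=z^{m_k+d_k}\,e_{o(k)}\prod_{i\in\mathcal P_k}(1-\alpha_iz)^{-1}.\tag{13}$$

In particular $h_k^*(d_k)\ne0$, so $h_k(d_k)\ne0$ by G.

**Independence.** In a nontrivial combination of the $f_k^*$, take a participating $k$ with largest $d_k$. Only its term has a pole at $1/\alpha_k$. So the $f_k^*$ are independent, and by specialization so are the $f_k$. In particular, no two responses agree up to scale and shift.

**Delays.** We claim that *if the span of the $f_k$ is $T$-invariant, then all $m_k\le0$.*

By specialization and the independence of the $f_k^*$, each $Tf_k^*$ is a finite combination $\sum_lt_lf_l^*$. Suppose $t_l\ne0$ for some $l\notin\mathcal P_k$, and take such an $l$ with largest $d_l$. No other participating path contains $l$: its starting node would be farther away, hence in $\mathcal P_k$, which would put $l$ in $\mathcal P_k$. So the combination has a pole at $1/\alpha_l$. But $Tf_k^*$ has none.

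Hence the finite-dimensional space $\mathcal S=\operatorname{span}\{f_l^*:l\in\mathcal P_k\}$ is $T$-invariant, and $T$ is triangular in this basis. Comparing residues at $1/\alpha_l$ shows that the diagonal entries are the $\alpha_l$. Thus $T\mathcal S=\mathcal S$.

The map $T$ lowers the order of growth at infinity of a rational function until the function vanishes there, and it preserves such vanishing. Since $\mathcal S=T^q\mathcal S$ for every $q$, all elements of $\mathcal S$ vanish at infinity. By (13), $m_k+d_k<d_k+1$. This proves the claim.

**Comparing two models.** By Lemma 2 and independence, there is a bijection $\pi$ with $h'_{\pi k}=c_kz^{m_k}h_k$ and $m_k\geq-d_k$. By (12) for the second model, these series span a $T$-invariant space. So $m_k\le0$. Exchanging the models gives $m_k=0$.

Constant terms now show that $\pi k=k$ and $c_k=1$ for observed $k$. Comparing (12) in the two models gives $A'_{\pi i,\pi k}=c_i^{-1}A_{ik}c_k$. ∎

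### B.2 Proof of Theorem 2

Label the nodes of each graph by $1,2,\dots$ in order of increasing $d_k$. Generate the weights from one i.i.d. array $(w_{ik})_{i,k\in\mathbb N}$, setting $A_{ik}=w_{ik}$ on edges. The array is almost surely algebraically independent. By inner regularity, some compact set $\mathcal W$ of algebraically independent arrays has probability at least $1-\varepsilon/2$. This set does not depend on the graph.

Let $\mathcal K$ consist of all models in the statement whose array lies in $\mathcal W$. They have $\|A\|\le\rho$ by the Schur test, and $X_0$ is uniformly sub-Gaussian. Theorem 1 applies to all of them.

**Compactness.** Take any sequence in $\mathcal K$. For each $q$ there are finitely many possible labeled graphs of $q$-balls. The set $\mathcal W$ is compact, and the set of permitted noise laws is weakly compact. So along a diagonal subsequence each ball graph is eventually constant, the arrays converge, and each noise law converges.

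The union of the limiting ball graphs satisfies A2 and the degree bounds. Shortest paths stay within balls, so its distances agree with the limiting ones. It therefore defines a model in $\mathcal K$.

The responses at lags $s\le q$ involve only the $q$-ball, and larger lags contribute variance $O(\rho^{2q})$. Hence the laws of $X$ converge to that of the limit model. The normalized weights converge too, since $h_k(d_k)\ne0$ in the limit.

**Uniformity.** There is a $\delta>0$ such that two models in $\mathcal K$ whose laws are within $\delta$ have $r$-balls that agree in the sense of the theorem. Otherwise we could take limits in a sequence of counterexamples and contradict Theorem 1.

Apply Algorithm 1 to $\mathcal K$ and return the $r$-ball of its output. For $L\ge L_0$, uniformly on $\mathcal K$, the law of the output is within $\delta$ of $P_X$ with probability at least $1-\varepsilon/2$. ∎

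## Appendix C: Proofs of the Upper Bounds in Theorem 3

### C.1 Part (a)

**Choosing the constants.** There is an $R\geq1$ such that, throughout $F$, the moment generating function of $N_0^j$ has a zero in $|z|<R$. Otherwise take a sequence with zero-free discs of radius tending to infinity. By (11), a subsequence converges weakly, with locally uniform convergence of the moment generating functions. The limit is zero-free by Hurwitz's theorem, hence Gaussian by Ostrovskii's theorem. This contradicts A3.

Put $g(w)=M(4Rw,0)/\mathcal E(4R)$. Lemma 4 gives a $c>0$, common to all of $F$, such that $|M(z,0)|\ge c$ on some circle with radius in $[R,2R]$. By Jensen's formula, $M(\cdot,0)$ has at most $J=\lceil\log_2\mathcal E(4R)\rceil$ zeros in $|z|\le2R$.

By (11), a term with $\mu_l>0$ for some $r\le2R$ has

$$|a_l|\ge a_*:=\big(2R\,\mathcal E(4R)^{1/2}\big)^{-1}.$$

Choose $s_0$ with $\Lambda\rho^{s_0}<a_*$. By (2), all such terms have lag below $s_0$.

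**The ratio is exact for the true $M$.** Fix an admissible $r\in[R,2R]$. The term $N_0^j$ puts positive mass at $(v,w)=(0,B_{ij})$. For every other contributing term, $U$ contains its entire earlier response, so (9) gives $|v|\ge1/\Lambda$.

List the values $|v|^2$ of the atoms with multiplicity, and let $m$ of them be nonzero. By Newton's identities, $S_q$ is the $q$-th elementary symmetric function of the list. So $S_m\ge\Lambda^{-2J}$ and $S_q=0$ for $q>m$.

The polynomial $\Pi(x)=\sum_{q=0}^m(-1)^qS_qx^{m-q}$ vanishes at each nonzero entry of the list. Therefore (10) equals

$$\frac{\int\Pi(|v|^2)\,w\,d\nu_r}{\int\Pi(|v|^2)\,d\nu_r}=B_{ij},$$

and its denominator has absolute value at least $\Lambda^{-2J}$.

**Stability.** Let $\epsilon=\sup|\hat M-M|$ on the polydisc of radius $3R$. If $\epsilon\le c/4$, then $|M|$ and $|\hat M|$ are at least $c/2$ on the selected circle. The integrands in Lemma 1 are polynomials in $z$, $1/M$ and derivatives of $M$. By Cauchy's estimates, $p_q,p_q',S_q$ are uniformly bounded and are computed with error $O(\epsilon)$.

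So for $\epsilon$ below a fixed constant, step 3 finds the correct $m$ and the output has error $O(\epsilon)$. For larger $\epsilon$ the same bound follows from truncation. Lemma 3 completes the proof. ∎

### C.2 Part (b)

By Section 7.1, it suffices to show that $B$ is a uniformly continuous function of $P_X$ on $F$. Suppose it is not. Then there are models $\theta_m,\theta_m'\in F$ whose laws have distance tending to zero, and an entry $(i,j)$ of $B$ whose values satisfy $b_m\to b$ and $b_m'\to b'\ne b$. We may assume that the law of $N_0^j$ in $\theta_m'$ converges to that of some $\xi$, which is non-Gaussian by A3.

**Isolating one noise term.** In both models consider the infinite vector

$$U=\big(X_1^i-b_m'X_0^j,\ (X_0^{i'})_{i'\ne j},\ \rho X_{-1},\ \rho^2X_{-2},\dots\big),$$

and write $(X_0^j,U)=\sum_l(a_l,v_l)\xi_l$. Each $v_l$ has finite support.

In $\theta'_m$, the term $N_0^j$ has coefficient $(1,0)$. Call all other nonzero terms of the two models *regular*. For large $m$ they satisfy

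$$|a_l|\le\Gamma|v_l|,\qquad\Gamma=\max(\Lambda,\,2/|b-b'|).$$

For $N_0^j$ in $\theta_m$ this follows from the first entry of $U$. For the other terms it follows from (9).

**Two bounds.** Put $f_l(t)=-\log|M_l(\mathrm it)|\ge0$ and $\kappa_l(a)=\log M_l(a)+\log M_l(-a)$. For $a>0$, the function $g(w)=M_l(\mathrm ia\operatorname{artanh}w)\,e^{-\kappa_l(a)}$ is bounded by one on the unit disc. Lemma 4 gives

$$\int_{\mathbb R}f_l(ay)^2e^{-5|y|}\,dy\le2c_0\,\kappa_l(a)^2.\tag{14}$$

Next, $|v_l|$ is at most a weighted sum of the absolute coefficients of $\xi_l$ in entries of $X$. The weights do not depend on $l$ and have total at most $w=1+\Lambda+n/(1-\rho)$. Each $\kappa_l$ is even, convex and zero at zero. Convexity and (11) give, for every $R>0$,

$$\sum_l\kappa_l(R|v_l|)\le2\log\mathcal E(Rw).\tag{15}$$

**Averaging over frequencies.** Fix $R>0$ and $\tau\ge1$, and let $G$ be an independent sequence of standard normal variables. For real $s$, independence of the noise terms gives

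$$\Phi(s):=-\log\big|\mathbb E\big[e^{\mathrm i(sX_0^j+R\tau\,G\cdot U)}\mid G\big]\big|=\sum_lf_l(a_ls+R\tau\,v_l\cdot G).$$

The expectation of the sum over regular terms is

$$\Psi(s)=\sum_{l\text{ regular}}\int f_l(R|v_l|y)\,\chi_\tau\Big(y-\frac{a_ls}{R|v_l|}\Big)dy.$$

For complex $\zeta$ we have

$$\int|\chi_\tau(y-\zeta)|^2e^{5|y|}dy\le2\exp\big(|\zeta|^2/\tau^2+5|\zeta|+25\tau^2/2\big).$$

By Cauchy–Schwarz, (14) and (15), the function $\Psi$ is therefore entire and

$$|\Psi(s)|\le c_R\exp\Big(\frac{x^2}{2\tau^2}+\frac{5x}2+\frac{25\tau^2}4\Big),\qquad x=\frac{\Gamma|s|}R.\tag{16}$$

Here $c_R$ depends on neither the model nor $\tau$.

**Passing to the limit.** Fix $s\in[-1,1]$. Gaussian densities with bounded means and variance $\tau^2$ are $O(e^{-5|y|})$. So (14), (15) and Minkowski's inequality bound the regular part of $\Phi(s)$ in $L^2$, uniformly in $m$. The exceptional term is at most $\log2$, since its noise has variance at most one.

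Let $\Phi_m,\Phi_m'$ belong to $\theta_m,\theta_m'$. Truncating the geometrically weighted vector $U$ shows that $e^{-\Phi_m(s)}-e^{-\Phi_m'(s)}\to0$ almost surely. The $L^2$ bound then gives $\Phi_m(s)-\Phi_m'(s)\to0$ in probability and in $L^1$. Taking expectations,

$$\Psi_m(s)-\Psi_m'(s)\to f(s):=-\log|\mathbb Ee^{\mathrm is\xi}|\qquad(-1\le s\le1).$$

By Vitali's theorem, $f$ extends to an entire function obeying twice the bound (16). The extension is unique, so this holds for all $R$ and $\tau$. Choosing $\tau^2=1+x$ gives $|f(s)|\le c_R'e^{10\Gamma|s|/R}$. As $R$ is arbitrary, $\log^+|f(s)|=o(|s|)$.

Let $\xi'$ be an independent copy of $\xi$. The characteristic function of $\xi-\xi'$ is entire by (11). It equals $e^{-2f}$ on $[-1,1]$, hence everywhere. By Ostrovskii's theorem, $\xi-\xi'$ is Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian. So $\xi$ is Gaussian, a contradiction. ∎

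## Appendix D: Proofs of the Lower Bounds in Theorem 3

We use Le Cam's bound: if two models in $F$ have matrices $B$ at distance $\beta$ and sample laws at total variation distance $t$, then $\mathcal R_L\ge\beta(1-t)/2$.

Let $\ell_0,\dots,\ell_m$ be the Lagrange polynomials for the nodes $\lambda_a=1+a/m$. Then

$$\sum_a\max_{z\in\mathbb C,\,|z|\le2}|\ell_a(z)|\le\sum_a\frac{(4m)^m}{a!\,(m-a)!}\le(8e)^m.\tag{17}$$

### D.1 Part (a)

Take $K=n$, $B=\beta e_2e_1^\top$, and noise density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density is Lipschitz. Given $X^1$, the variables $X_t^2$ are independent noise terms shifted by $\beta X^1_{t-1}$. So the squared Hellinger distance from the sample law at $\beta=0$ is $O(L\beta^2)$. Take $\beta$ to be a small multiple of $L^{-1/2}$. ∎

### D.2 Part (c)

**Matching moments.** For $0\le a,b\le m$ put

$$\beta=(8e)^{-2m},\qquad y_{ab}=(1,\lambda_a,\lambda_b),\qquad w_{ab}=\ell_a(0)\big(\ell_b(\beta)-\ell_b(0)\big).$$

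By (17) and Cauchy's estimate, $\sum|w_{ab}|\le1$. With $t=(m+1)^{-2}$, and with $w^\pm$ denoting positive and negative parts, define

$$\nu=\delta_{(1,0,0)}+\sum(w_{ab}^++t)\delta_{y_{ab}},\qquad\nu'=\delta_{(1,0,\beta)}+\sum(w_{ab}^-+t)\delta_{y_{ab}}.$$

By interpolation, these measures have equal moments of orders $0,\dots,m$. Their mass is at most three.

**Two models.** Take $B=\beta^*e_2e_1^\top$, with $\beta^*=0$ for $\nu$ and $\beta^*=\beta$ for $\nu'$, and take $D=0$. The observed noise terms are centered Poisson(1) variables.

The hidden node $(a,b)$ has centered Poisson noise whose rate is the mass at $y_{ab}$. At the nodes $(0,0)$, $(m,0)$ and $(0,m)$, add an independent standard normal variable. Set

$$Ce_{ab}=e_1+\lambda_ae_2,\qquad Ee_{ab}=(\lambda_b-\beta^*)(e_{m0}-e_{00}).$$

Then $B^2=0$ and $E^2=0$. The only nonzero responses of node $(a,b)$ are $e_1+\lambda_ae_2$ at lag one and $\lambda_be_2$ at lag two. So A4 holds for large $\Lambda$.

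Rescale the hidden noise terms to unit variance. Before rescaling, their variances sum to at most five, and those at $(0,0)$ and $(m,0)$ are at least one. Hence $\|A\|$ is bounded uniformly in $m$. As $A^4=0$, condition (2) holds.

In both models

$$X_t^1=V_t^1,\qquad X_t^2=V_t^2+V_{t-1}^3+N_t^2,$$

and the remaining components are pure noise. Up to a common centering, the i.i.d. vectors $V_t$ have law $\gamma*\mathrm{CP}(\nu)$ or $\gamma*\mathrm{CP}(\nu')$. Here $\gamma$ is a fixed nondegenerate Gaussian law on $\mathbb R^3$, and CP denotes the compound Poisson law with the given jump measure.

The jump sizes and total rates are bounded, so $\mathbb E\exp(c|X_0|\log(1+|X_0|))$ is bounded for some $c>0$. Multiplying all noise by a small constant gives (4). Both models then lie in $F$ for a large $\Lambda$ independent of $m$.

**Their distance.** Since the masses agree,

$$\mathrm{CP}(\nu)-\mathrm{CP}(\nu')=(\nu-\nu')*\int_0^1\mathrm{CP}(x\nu+(1-x)\nu')\,dx.$$

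In coordinates where $\gamma$ is standard, Cauchy–Schwarz and the matching moments give

$$\|\gamma*(\nu-\nu')\|_{L^1}^2\le\iint e^{y\cdot y'}\,d(\nu-\nu')(y)\,d(\nu-\nu')(y')\le\frac{e^{O(m)}}{m!}.$$

So the sample laws are within $(L+1)e^{O(m)}/\sqrt{m!}$ in total variation. For $m=\lceil3\log L/\log\log L\rceil$ this tends to zero, while $\beta=L^{-O(1/\log\log L)}$. ∎

### D.3 Part (d)

We first construct noise of small variance whose log-characteristic function can absorb a given polynomial.

**Lemma 5.** *There is an $m_0$ with the following property. Let $m\ge m_0$ and $\sigma^2=m^{-3/2}$. Let $q$ be an even real polynomial with $q(0)=0$ and $|q(t)|\le e^{|t|-m}$ on $\mathbb C$. Put $r(t)=q(t)-12e^{-m}(\cosh t-1)$. Then*

$$\varphi_{m,q}(t)=\Big(1-\sigma^2+\frac{\sigma^2}{1+4t^2}\Big)\,e^{-\sigma^2t^2/2+r(t)}$$

*is the characteristic function of a symmetric non-Gaussian variable $\eta$ with $\mathbb Ee^{\eta/4}=e^{O(\sigma^2)}$. For real $t$ we have $0<\varphi_{m,q}(t)\le2e^{-\sigma^2t^2/2}$.*

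**Proof.** Let $t=x+\mathrm iy$ with $|y|\le1$. Then $|q(t)|\le3e^{|x|-m}$ and $\operatorname{Re}\cosh t\ge e^{|x|}/4$. Hence $\operatorname{Re}r(t)\le12e^{-m}$, which gives the last claim. It also gives $|e^{r(t)}-1|=O(\min(1,e^{|x|-m}))$. Splitting at $|x|=m/2$,

$$\int\big|e^{-\sigma^2t^2/2}(e^{r(t)}-1)\big|\,dx=O\big(e^{-m/2}+\sigma^{-1}e^{-\sqrt m/8}\big)=o(\sigma^2).$$

Let $g$ be the inverse Fourier transform of $e^{-\sigma^2t^2/2}(e^{r(t)}-1)$. It is real and even. Shifting the contour to $y=\pm1$ gives $|g(x)|\le o(\sigma^2)e^{-|x|}$.

The function $\varphi_{m,q}$ is the Fourier transform of $\mu*(\chi_\sigma+g)$, where

$$\mu=(1-\sigma^2)\delta_0+\tfrac14\sigma^2e^{-|x|/2}dx.$$

Now $\mu*\chi_\sigma\ge c\sigma^2e^{-|x|/2}$ for an absolute $c>0$, whereas $|\mu*g|\le o(\sigma^2)e^{-|x|/2}$. For large $m$ the sum is positive with tails of exact order $e^{-|x|/2}$, and its integral is $\varphi_{m,q}(0)=1$. Evaluating $\varphi_{m,q}$ at $t=-\mathrm i/4$ gives the exponential moment. ∎

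**Solving equation (7).** Let the components of $\xi$ have characteristic function $e^\psi$, where

$$\psi(t)=(8e^2)^{-m_0}\big(\cos(t/(8e^2)^2)-1\big).$$

This is a scaled, symmetrized Poisson law.

Let the *level* $m$ range over $m_0,2m_0,4m_0,\dots$. Let $\psi_m$ collect the Taylor terms of $\psi$ with degrees in $(m/2,m]$, or with all degrees up to $m_0$ at the first level. Using the nodes and Lagrange polynomials of degree $m$, put $q_{m,a}=\ell_a(0)\psi_m$. By (17),

$$|q_{m,a}(t)|\le(8e)^m(8e^2)^{-m}e^{|t|}=e^{|t|-m},$$

so Lemma 5 applies. Interpolating $\lambda\mapsto\psi_m(x+\lambda y)$ at $\lambda=0$ gives

$$\sum_{a=0}^mq_{m,a}(x+\lambda_ay)=\psi_m(x).\tag{18}$$

Index the columns of $Q$ by triples $(j,m,a)$, and take them to be $c_1m^{-3/4}(e_j+\lambda_ae_{j+1})$, with $j+1$ read modulo $n$. Let the corresponding components of $\eta$ and $\tilde\eta$, multiplied by $c_1m^{-3/4}$, have characteristic functions $\varphi_{m,0}$ and $\varphi_{m,q_{m,a}}$. By Lemma 5, all noise variances are at most one for a large constant $c_1$.

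Since $\varphi_{m,q}=\varphi_{m,0}\,e^q$, equation (18) shows that the characteristic functions of $Q\tilde\eta$ and $Q\eta$ have ratio $\exp\sum_j\psi(u_j)$. This is (7).

**Membership in $F$.** The sum of $(m+1)m^{-3/2}$ over the levels is finite. So $Q$ is bounded, and by Lemma 5 the vectors $Q\eta$ and $Q\tilde\eta$ have an exponential moment. By (6), so does $X_0$. Multiplying all noise by a small constant gives (4).

The columns of the first level span $\mathbb R^n$, so $Q^+$ can be supported on that level. Each column of $Q$ has two nonzero entries with ratio in $[1,2]$, which gives (9) at lag one. At later lags, (9) follows from $\|B\|,\|B'\|\le\rho$.

For large $\Lambda$, the model (5) and its version with $B,B'$ exchanged therefore lie in $F$. They satisfy A1 and $D=0$, and they have the same $P_X$.

**Finite models.** Keep only the levels up to $m^*$. This leaves $O(m^*)$ hidden components and preserves all the bounds above.

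The characteristic functions of the two sides of (7) are now positive, and are $O(e^{-c|u|^2})$ because of the first level. Their logarithms differ by Taylor remainders of $\psi$, which are $O(e^{|u|-m^*})$. So the two densities differ uniformly by $O(e^{-m^*})$. As the second moments are bounded, the total variation distance is $O(e^{-c'm^*})$ for some $c'>0$.

Take $B=0$ and $B'=\rho e_2e_1^\top$. By (6), the sample depends on at most $2L+2$ of these independent vectors. For $m^*$ of order $\log L$, with a large enough constant, the distance between the two sample laws tends to zero. Le Cam's bound gives $\liminf\mathcal R_L\ge\rho/2$. ∎
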